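# Iterative learning from fat texts revisited

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider iterative learners for indexable concept classes. Such a learner computes each new hypothesis from the previous one and a single example. Lange and Grieser proved that iterative learners working on fat texts, where every example recurs infinitely often, have exactly the power of conservative learners. Their proof imports a characterization of conservative learning by telltale sets, a theorem on numberings, and the equivalence of conservative and set-driven learning.

We give a self-contained proof that needs none of these. First, an iterative learner simulates a conservative one by storing its counterexamples and the examples not exceeding the number of counterexamples. Second, an iterative learner becomes conservative if it rereads the data at each step and its hypotheses are cut down to the examples that do not change them.

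## 1 Introduction

Inductive inference asks how a finite description of a concept can be found from a growing supply of examples. In Gold's [4] model, the learner reads a text, i.e., a listing of the target concept, and its guesses must settle on a correct description. Two classical restrictions of this model look unrelated. A conservative learner gives up a guess only if the data contradict it (cf. Angluin [1]). An iterative learner remembers nothing but its last guess (cf. Wiehagen [16]).

The main theorem of Lange and Grieser [9, Theorems 2 and 3, Corollary 4] connects the two. An indexable class is iteratively learnable from fat texts iff it is conservatively learnable from arbitrary texts. In symbols, $\mathit{ItFTxt} = \mathit{ConsvTxt}$.

Their proof, the only one known to us, is indirect in both directions. One direction replaces the conservative learner by a family of telltale sets (cf. Lange and Zeugmann [10]) and normalizes this family by a theorem on numberings (cf. Eršov [3]). A search through the family is then verified in three claims. The other direction builds a set-driven learner, treats finite and infinite targets separately, and invokes the theorem that set-driven learners can be made conservative (cf. Lange and Zeugmann [12]).

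Below, each kind of learner simulates the other directly (cf. Theorems 2 and 3). No outside theorem is used, no hypothesis space is searched, and finite and infinite targets are treated alike. Lange and Grieser also state that $\mathit{ItFTxt}$ is contained in set-driven learning and that fat texts strictly help iterative learners. We prove these assertions as well (cf. Corollary 5), although the equality no longer depends on set-driven learning.

The individual devices have predecessors. Storing examples in padded hypotheses and waiting for a fat text to repeat lost ones goes back to the treatment of non-computable learners by Osherson *et al.* [14] (cf. also Jain *et al.* [7]). Updating on mistakes is familiar from on-line learning (cf. Littlestone [13]). Running an iterative learner on rearranged data is the method of Kinber and Stephan [8] and Lange and Zeugmann [11]. Lange and Grieser [9] already concatenate initial segments, though those of the ordered text. Kinber and Stephan [8] shrink hypotheses to make set-driven learners conservative, and the set of examples that leave an iterative learner's guess unchanged appears in Case and Moelius [2]. Closely related studies of conservative iterative learners and of fat texts are Jain, Lange, and Zilles [6] and Jain *et al.* [5]. We have not compared their constructions with ours in detail, and we claim no priority for any single device. Our contribution is the resulting short proof.

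## 2 Preliminaries

We mainly keep the notation of [9]. Let $\mathbb{N} = \{0,1,2,\ldots\}$, and let $\subset$ denote proper inclusion. A learning domain is a non-empty recursively enumerable set $\mathcal{X}$. We identify its elements with their code numbers, so $\mathcal{X} \subseteq \mathbb{N}$. For a finite sequence $\sigma$, we write $\sigma^+$ for the set of its entries, and we call $\sigma$ a sequence over $c$ if $\sigma^+ \subseteq c$. Concatenation is written $\diamond$, and $\varepsilon$ is the empty sequence.

A hypothesis space is a sequence $\mathcal{H} = (h_j)_{j\in\mathbb{N}}$ of subsets of $\mathcal{X}$ such that "$x \in h_j$" is decidable uniformly in $j \in \mathbb{N}$ and $x \in \mathcal{X}$. A class $\mathcal{C}$ of non-empty sets, called concepts, is indexable if it is the range of such a sequence. As in [9], learning is class comprising: the hypothesis space may be chosen freely and may contain sets outside $\mathcal{C}$. Hypotheses over a larger domain add nothing, since they can be intersected with $\mathcal{X}$.

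We take learners to be total and allow hypotheses to be empty. Section 4 shows that the results depend on neither convention.

### 2.1 Gold-style learning

A text for a concept $c$ is an infinite sequence $t = (x_n)_{n\in\mathbb{N}}$ with range $c$. It is fat if each element of $c$ occurs in it infinitely often. We write $t_y$ for the initial segment $x_0,\ldots,x_y$.

An inductive inference machine (IIM) is a computable map $M$ from non-empty finite sequences over $\mathcal{X}$ to $\mathbb{N} \cup \{?\}$, where $?$ means that no guess is made. For convenience, put $M(\varepsilon) = \,?$ and $h_? = \emptyset$.

**Definition 1** (Gold [4]). *An IIM $M$ identifies $\mathcal{C}$ with respect to $\mathcal{H}$ iff, for each $c \in \mathcal{C}$ and each text $t$ for $c$, there is a $j \in \mathbb{N}$ with $h_j = c$ and $M(t_y) = j$ for almost all $y$.*

**Definition 2** (Angluin [1]; Wexler and Culicover [15]). *Let $M$ identify $\mathcal{C}$ with respect to $\mathcal{H}$, and let $t, t'$ range over the texts for concepts in $\mathcal{C}$.*

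*(a) $M$ is conservative iff $M(t_y) = j \in \mathbb{N}$ and $t_{y+1}^+ \subseteq h_j$ always imply $M(t_{y+1}) = j$.*

*(b) $M$ is set-driven iff $t_y^+ = (t'_z)^+$ always implies $M(t_y) = M(t'_z)$.*

$\mathit{ConsvTxt}$ and $\mathit{s\text{-}LimTxt}$ consist of the indexable classes identified, with respect to some hypothesis space, by a conservative and by a set-driven IIM, respectively.

We need only one standard property of conservative learners.

**Observation 1.** *Let $M$ conservatively identify $\mathcal{C}$ with respect to $\mathcal{H}$, let $c \in \mathcal{C}$, and let $\sigma^+ \subseteq c \subseteq h_{M(\sigma)}$. Then $h_{M(\sigma)} = c$, and $M(\sigma \diamond \tau) = M(\sigma)$ for every finite sequence $\tau$ over $c$.*

*Proof.* Since $c \neq \emptyset$, $M(\sigma)$ is a number. Extend $\sigma \diamond \tau$ to a text for $c$. All its entries lie in $h_{M(\sigma)}$, so $M$ never changes its guess after $\sigma$. Being final, this guess is correct. ∎

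### 2.2 Formalizing iterative learning

An iterative IIM is a computable map $M : \mathbb{N} \times \mathcal{X} \to \mathbb{N}$. We extend it to finite sequences by $M_*(k,\varepsilon) = k$ and $M_*(k,\sigma \diamond x) = M(M_*(k,\sigma),x)$.

**Definition 3** (Wiehagen [16]; Lange and Grieser [9]). *An iterative IIM $M$ identifies $\mathcal{C}$ from [fat] texts with respect to $\mathcal{H}$ iff, for each $c \in \mathcal{C}$ and each [fat] text $t$ for $c$, there is a $k \in \mathbb{N}$ with $h_k = c$ and $M_*(0,t_y) = k$ for almost all $y$.*

The corresponding collections of indexable classes are $\mathit{ItTxt}$ and, for fat texts, $\mathit{ItFTxt}$.

## 3 Iterative learning from fat texts

We begin by simulating a conservative learner $M$. The natural attempt is to store, and show to $M$, only those examples that contradict its current guess. But an infinite sequence of such counterexamples need not exhaust the target, so $M$ need not converge on it. We repair this by also storing, after $n$ counterexamples, every new example $x \le n$.

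**Theorem 2.** $\mathit{ConsvTxt} \subseteq \mathit{ItFTxt}$.

*Proof.* Let $M$ conservatively identify $\mathcal{C}$ with respect to $\mathcal{H}$. The new hypotheses are the pairs $(\sigma,n)$ of a finite sequence over $\mathcal{X}$ and a number. They are numbered effectively and without repetition, with $(\varepsilon,0)$ receiving the number $0$. The pair $(\sigma,n)$ denotes $h_{M(\sigma)}$, or $h_0$ if $M(\sigma) = \,?$.

**IIM $M'$:** "Given the hypothesis $(\sigma,n)$ and the example $x$, apply the first rule that fits.

(A) If $x \notin h_{M(\sigma)}$, output $(\sigma \diamond x,\, n+1)$.

(B) If $x \le n$ and $x \notin \sigma^+$, output $(\sigma \diamond x,\, n)$.

(C) Output $(\sigma,n)$."

Run $M'$ on a fat text for $c \in \mathcal{C}$, and suppose that (A) is applied infinitely often. Then the counter $n$ tends to infinity. Each $x \in c$ occurs again when $n \geq x$, and it is stored then at the latest. So the stored sequences grow into a text for $c$. Since $M$ learns $c$ from this text, $h_{M(\sigma)} = c$ holds from some point on. After that, (A) cannot apply, a contradiction.

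Hence the counter reaches a final value $n$, after which (B) applies at most $n+1$ times. So $M'$ converges to a pair $(\sigma,n)$. Each $x \in c$ occurs again without triggering (A). Thus $\sigma^+ \subseteq c \subseteq h_{M(\sigma)}$, and Observation 1 gives $h_{M(\sigma)} = c$. ∎

For the converse, we keep the guesses of the iterative learner and change their meaning. Any example that would make the learner leave a hypothesis is removed from that hypothesis. Every mind change is then justified by a counterexample.

**Theorem 3.** $\mathit{ItFTxt} \subseteq \mathit{ConsvTxt}$.

*Proof.* Let the iterative IIM $M$ identify $\mathcal{C}$ from fat texts with respect to $\mathcal{H}$. Define a hypothesis space $(h'_k)_{k\in\mathbb{N}}$ and an IIM $M'$ by

$$h'_k = \{x \in h_k \mid M(k,x) = k\}, \qquad M'(t_y) = M_*(0,\; t_0 \diamond t_1 \diamond \cdots \diamond t_y).$$

Let $t$ be a text for $c \in \mathcal{C}$. The concatenation $t_0 \diamond t_1 \diamond \cdots$ of its initial segments is a fat text for $c$, on which $M$ converges to some $k$ with $h_k = c$. So $M'$ converges to $k$ on $t$. Each $x \in c$ occurs in the fat text after $M$ has converged, and therefore $M(k,x) = k$. Hence $h'_k = c$.

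Moreover, if $M'(t_y) = j$ and $t_{y+1}^+ \subseteq h'_j$, then $M'(t_{y+1}) = M_*(j,t_{y+1}) = j$. So $M'$ is conservative. ∎

This proves the equality. To recover the statement about set-driven learners in [9, Theorem 3], we add a proof of the following inclusion, which is due to Lange and Zeugmann [12]. It uses the usual sorting argument (cf. [8, 9]).

**Theorem 4.** $\mathit{ConsvTxt} \subseteq \mathit{s\text{-}LimTxt}$.

*Proof.* Let $M$ conservatively identify $\mathcal{C}$ with respect to $\mathcal{H}$. Enlarge $\mathcal{H}$ by a canonical hypothesis for each non-empty finite subset of $\mathcal{X}$. On input $t_y$, let $\sigma$ list $S = t_y^+$ in increasing order. The new learner outputs the hypothesis $M(\sigma)$ if $S \subseteq h_{M(\sigma)}$, and the canonical hypothesis for $S$ otherwise. Its output depends only on $S$.

Let $t$ be a text for $c \in \mathcal{C}$. If $c$ is finite, then eventually $S = c$. From then on the output is constant, and it is correct by Observation 1 or by construction. If $c$ is infinite, its increasing text has an initial segment $\rho$ with $h_{M(\rho)} = c$. Once $\rho^+ \subseteq S$, the sequence $\sigma$ extends $\rho$. By Observation 1, the output is $M(\rho)$ from then on. ∎

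We now have all assertions of Theorems 2 and 3 and Corollary 4 in [9].

**Corollary 5.**

(a) $\mathit{ItFTxt} = \mathit{ConsvTxt} \subseteq \mathit{s\text{-}LimTxt}$.

(b) $\mathit{ItTxt} \subset \mathit{ItFTxt}$.

*Proof.* Part (a) combines Theorems 2 to 4, and the inclusion in (b) holds by definition. For strictness, take the standard class $\mathcal{C}$ of all sets $c_j = \mathbb{N} \setminus \{j\}$ (cf. [9, 11]). Guessing $c_j$ for the least $j$ not yet seen identifies $\mathcal{C}$ conservatively. So $\mathcal{C} \in \mathit{ItFTxt}$.

Suppose an iterative IIM $M$ identifies $\mathcal{C}$ from all texts. It converges on the text $1,2,3,\ldots$ for $c_0$. So there are $m \geq 1$ and $k$ such that $M$ outputs $k$ after reading $1,\ldots,m$, and $M(k,x) = k$ for all $x > m$. Then $M$ produces the same hypotheses on

$$1,\ldots,m,\; m+1,\; 0,\; m+3, m+4, \ldots \quad\text{and}\quad 1,\ldots,m,\; m+2,\; 0,\; m+3, m+4, \ldots$$

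These are texts for the distinct concepts $c_{m+2}$ and $c_{m+1}$, a contradiction. ∎

## 4 Iterative learning under other conventions

Some definitions forbid empty hypotheses, and some admit partial learners. We check that the results persist in either case.

*Non-empty hypotheses.* Theorems 2 and 4 introduce no empty hypotheses. So it suffices to remove empty sets from the hypothesis space $\mathcal{H}$ of a conservative learner. Let $(w_i)_{i\in\mathbb{N}}$ effectively enumerate $\mathcal{X}$, and let the pair $(j,i)$ denote $h_j \cup \{w_i\}$. On a text beginning with $x_0$, take the least $i$ with $w_i = x_0$. Replace each output $j$ by $(j,i)$ if $x_0 \in h_j$, and by $?$ otherwise. Every pair that is output denotes the same set as before, no correct guess is suppressed, and the new output changes only when the old one does. Thus identification and conservativeness are preserved.

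*Partial learners.* Suppose learners need only be defined on data from concepts in $\mathcal{C}$. Theorem 4 and the separation in Corollary 5 are unaffected. In Theorem 2, store the value $j = M(\sigma)$ as a third component of the hypothesis. Let $(\sigma,n,j)$ denote $h_j$, or $h_0$ if $j = \,?$. Then $M$ is called only on sequences over the target.

For Theorem 3, let $(c_i)_{i\in\mathbb{N}}$ be an indexing of $\mathcal{C}$. Every finite sequence $\sigma$ over $c_i$ extends to a fat text for $c_i$, so $M_*(0,\sigma)$ is defined. Hence the pairs $(i,k)$ with $k = M_*(0,\sigma)$ for some $\sigma$ over $c_i$ can be effectively enumerated. Along this enumeration, the sets

$$h'_{(i,k)} = \{x \in c_i \cap h_k \mid M(k,x) = k\}$$

are uniformly decidable. On $t_y$, output the first position of the pair $(i, M'(t_y))$, where $i$ is least with $t_y^+ \subseteq c_i$. If $t_{y+1}^+$ is contained in this hypothesis, neither component changes. On a text for $c$, the first component is non-decreasing and bounded by an index of $c$, so it converges to some $i$ with $c \subseteq c_i$. As before, the second converges to some $k$ with $h_k = c$ and $M(k,x) = k$ for all $x \in c$. Hence $h'_{(i,k)} = c$.

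## 5 Conclusions

The equality $\mathit{ItFTxt} = \mathit{ConsvTxt}$ reflects a property that both kinds of learners share. If a hypothesis was reached on data from the target and no single example from the target can dislodge it, then it is correct. For a conservative learner, only examples outside the hypothesis can dislodge it. For an iterative learner, the dislodging examples form a decidable set, so they can be removed from the hypothesis. The only other ingredient is the counter in Theorem 2, which turns any run with infinitely many counterexamples into a complete text.

The direct simulations also show slightly more than the equality. For total learners, neither of them uses an indexing of the target class. Furthermore, the simulation in Theorem 2 uses only sets from the given hypothesis space. So if the conservative learner's hypothesis space contains only concepts of the target class, the same holds for the iterative learner obtained from it.
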